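\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\im}{Im}

\title{The theorems of Berg, Voiculescu and Lin for indefinite scalar products of finite negative index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
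\maketitle

\begin{abstract}
Let $[x,y]=\langle x,By\rangle$, $B=B^H=B^{-1}$, be an indefinite scalar product of finite negative index $\kappa$ on a separable complex Hilbert space. We show that every bounded $B$-normal operator is an arbitrarily small Hilbert--Schmidt perturbation of a diagonalizable $B$-normal operator. We also prove an indefinite version of Lin's theorem with polynomial bounds that do not depend on the dimension. There is a (non-explicit) exponent $m=m(\kappa)$ such that, for $0<\eps\le 1/2$, every matrix of norm at most one that is $B$-normal up to $\eps^m$ lies within $\eps$ of a $B$-normal matrix with an eigenvector basis of condition number at most $\eps^{-m}$. The same holds for operators under an index condition. Density fails if the positive and negative indices are both infinite, and $m$ cannot be chosen independently of $\kappa$.
\end{abstract}

\section{Introduction}
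\label{s:intro}

Let $\HH$ be a separable complex Hilbert space of finite or infinite dimension, with scalar product linear in the second argument. All operators are bounded, $\|A\|$ is the operator norm and $A^H$ is the Hilbert space adjoint. An operator $B=B^H=B^{-1}$ gives rise to the indefinite scalar product\footnote{Any invertible $B=\pm B^H$ is reduced to this case by passing to $iB$ if necessary and to the equivalent norm $\||B|^{1/2}x\|$. Our quantitative statements then refer to this norm.}
$$[x,y]:=\langle x,By\rangle .$$
Its negative index is $\kappa:=\dim\ker(B+I)$, and for $\kappa<\infty$ one speaks of a Pontryagin space. The adjoint with respect to $[\cdot,\cdot]$ is $A^\star:=BA^HB$. We are concerned with the following classes of operators.
\begin{enumerate}[(a)]
\item $A$ is $B$-selfadjoint, $B$-skewadjoint or $B$-unitary if $A^\star$ equals $A$, $-A$ or $A^{-1}$, respectively.
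\item $N$ is $B$-normal if $NN^\star=N^\star N$. Equivalently, $N=A_1+iA_2$ with commuting $B$-selfadjoint $A_1,A_2$.
\item $D$ is \emph{$B$-diagonalizable} if there are an invertible $X:\ell^2(\mathcal I)\to\HH$ and a diagonal operator $\Lambda$ with
\begin{equation}\label{equ:diag}
D=X\Lambda X^{-1},\qquad X^HBX=\Gamma,
\end{equation}
where $\Gamma$ is \emph{standard}, that is, a direct sum of blocks $[1]$, $[-1]$ and $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. We write $\mathcal D(B)$ for the set of these operators, and $\cond(X):=\|X\|\|X^{-1}\|$.
\end{enumerate}
In \eqref{equ:diag} the operator $X^{-1}D^\star X=\Gamma\Lambda^H\Gamma$ is diagonal as well. Hence every $D\in\mathcal D(B)$ is $B$-normal.

For $B=I$ the approximation theory of normal operators rests on two theorems. The first is due to Berg \cite{Berg} and Sikonia \cite{Sik}: a normal operator is a small compact perturbation of a diagonal one. Voiculescu \cite{Voi} showed that the perturbation can be made small in the Hilbert--Schmidt norm $\|\cdot\|_{HS}$. The second is Lin's theorem \cite{Lin,FR}: an almost normal matrix is close to a normal one, uniformly in the dimension. Quantitative versions were studied by Hastings \cite{Has}, and Kachkovskiy and Safarov \cite{KS} obtained the optimal rate. For operators one must also control the index defect
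$$\iota(N):=\sup_{\lambda\in\CC}\ \inf\{\|N-\lambda I-W\| : W\text{ invertible}\},$$
which vanishes for all matrices.

Much less is known for $B\ne I$. The $B$-normal matrices have been classified for $\kappa\le2$ \cite{GR,HS}, while the general problem contains the classification of pairs of commuting matrices. Spectral theorems in Pontryagin spaces can be found in \cite{LS,Kal}. The closest approximation result is the theorem of de la Cruz and Saltenberger \cite{CS} that diagonalizable matrices are dense among the $B$-normal $n\times n$ matrices, which leads to the generic canonical forms of \cite{CS2}. Its proof uses nonderogatory matrices and gives no control as $n$ grows. This leaves two questions: ``Does density persist in infinite dimension?'' and ``Is it uniform in the dimension, and stable under errors in the equation $NN^\star=N^\star N$?'' We show that the negative index decides both. Put
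$$\Delta(N):=\|NN^\star-N^\star N\|+\iota(N).$$

\begin{quote}
\textbf{Main result.}
\begin{enumerate}[(a)]
\item If $\kappa<\infty$, then for every $B$-normal $N$ and every $\eps>0$ there is some $D\in\mathcal D(B)$ with $\|N-D\|_{HS}<\eps$.
\item For every $\kappa<\infty$ there is an integer $m$, depending on $\kappa$ alone, with the following property. If $\|N\|\le1$, $0<\eps\le1/2$ and $\Delta(N)\le\eps^m$, then there is some $D$ as in \eqref{equ:diag} with $\|N-D\|\le\eps$ and $\cond(X)\le\eps^{-m}$.
\item The exponent in (b) cannot be independent of $\kappa$. If both eigenspaces of $B$ are infinite-dimensional, then (a) fails even in the operator norm.
\end{enumerate}
\end{quote}

In particular, two almost commuting $B$-selfadjoint matrices of norm at most one are close to two commuting ones, with a H\"older estimate that depends only on $\kappa$. To our knowledge, (a) and (b) are new for every $\kappa\ge1$, and for (b) this includes the qualitative statement without rates. Part (b) also controls the conditioning of the eigenvectors. For a single unstructured matrix this can be achieved by a Gaussian perturbation \cite{BKMS}, but such a perturbation destroys $B$-normality.

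The theorems of \cite{CS,Voi,KS} are ingredients of our proofs, but they cannot be applied directly. The operator $B-I$ has finite rank but is not small, so a $B$-normal operator may be far from normal. Moreover, the negative squares need not lie in any finite-dimensional invariant subspace (Example \ref{ex:singular}). For (a) we show that this obstacle disappears after an arbitrarily small perturbation of rank at most $2\kappa$ that preserves $B$-normality. For (b) we prove a version of Naimark's invariant subspace theorem for almost commuting operators. We work there over a real closed field of asymptotic numbers, in which qualitative arguments yield polynomial bounds.

Section \ref{s:basics} collects the known results we use and sets up a triangular model and the asymptotic spaces. Parts (a), (b) and (c) are proved in Sections \ref{ss:normal}, \ref{ss:almost} and \ref{ss:fail}. Section \ref{s:conclusions} contains concluding remarks.

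\section{Preliminaries and basic results}
\label{s:basics}

A vector $x$ is negative, nonpositive or neutral if $[x,x]$ is $<0$, $\le0$ or $=0$. A subspace is nonpositive or neutral if all its vectors are. The $[\cdot,\cdot]$-orthogonal complement of $\LL$ is $\LL^{[\perp]}$, and $\LL$ is nondegenerate if $\LL\cap\LL^{[\perp]}=\{0\}$. If $\LL$ is invariant under a $B$-selfadjoint operator, so is $\LL^{[\perp]}$. For any invertible Hermitian $G$, the terms $G$-selfadjoint, $G$-unitary and $G$-normal refer to the adjoint $G^{-1}A^HG$. Until Section \ref{ss:fail} we assume $\kappa<\infty$.

We use the following published results.

\begin{theorem}[{\cite[Thm.\,8]{CS}}]\label{thm:CS}
Let $G$ be an invertible Hermitian complex matrix. Then the diagonalizable $G$-normal matrices are dense in the set of all $G$-normal matrices.
\end{theorem}

\begin{theorem}[\cite{Nai}]\label{thm:Naimark}
Commuting $B$-selfadjoint operators $A_1,\dots,A_d$ have a common invariant nonpositive subspace of dimension $\kappa$.
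\end{theorem}

Naimark's theorem is usually stated for commuting $B$-unitary operators, and one applies it to the operators $e^{itA_j}$, $t\in\RR$. The case $d=1$ is Pontryagin's theorem.

\begin{theorem}\label{thm:Hilbert}
Let $M$ be an operator on a separable Hilbert space.
\begin{enumerate}[(a)]
\item \textnormal{(\cite{Voi})} If $MM^H=M^HM$ and $\eps>0$, there is an operator $M'$ with an orthonormal basis of eigenvectors such that $\|M-M'\|_{HS}<\eps$.
\item \textnormal{(\cite[Thm.\,1.1]{KS})} The distance from $M$ to the normal operators with finite spectrum is at most $C_0\big(\|MM^H-M^HM\|^{1/2}+\iota(M)\big)$, where $C_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

We need Theorem \ref{thm:CS} in the following form.

\begin{lemma}\label{lem:finite}
Let $G$ be an invertible Hermitian matrix, let $F$ be $G$-normal and let $\eta>0$. Then there are an invertible $Y$ and a diagonal $\Lambda$ such that $Y^HGY$ is standard and $\|F-Y\Lambda Y^{-1}\|<\eta$.
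\end{lemma}

\begin{proof}
By Theorem \ref{thm:CS} we may assume that $F$ is diagonalizable. Its $G$-adjoint is diagonalizable and commutes with $F$. Hence the space is the direct sum of the joint eigenspaces $\mathcal E_p$, $p\in\CC^2$, of the $G$-selfadjoint matrices $F_1,F_2$ with $F=F_1+iF_2$. The spaces $\mathcal E_p$ and $\mathcal E_q$ are $G$-orthogonal unless $q=\overline p$. For real $p$, choose a $G$-orthogonal basis of $\mathcal E_p$ normalized to $\pm1$. For each nonreal pair $p,\overline p$, choose dual bases of the neutral spaces $\mathcal E_p$ and $\mathcal E_{\overline p}$. These vectors, suitably ordered, are the columns of $Y$.
\end{proof}

\subsection{A triangular model}
\label{ss:model}

The model below and the cocycle equations attached to it are familiar from representation theory in Pontryagin spaces, see \cite{KiSh,KiSh2} and, for normal operators, \cite{LS}. We include the proofs because we also need them over a larger field.

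\begin{lemma}\label{lem:reflection}
Let $[v,v]=s\in\{1,-1\}$. Then there are a unit vector $e$ with $Be=se$ and a $B$-unitary $X$ such that $X^2=I$, $Xe=v$ and $\|X\|\le1+2\|v\|^2$. In particular, $X$ maps the $B$-invariant subspace $e^\perp$ onto $v^{[\perp]}$.
\end{lemma}

\begin{proof}
The vector $v_s=\frac12(v+sBv)$ has norm at least one. Put $e=-v_s/\|v_s\|$ and $w=v-e$. Then $[w,w]=2s(1+\|v_s\|)=-2[w,e]$ and $\|w\|\le2\|v\|$. The reflection $Xx=x-2[w,x]\,w/[w,w]$ has the stated properties.
\end{proof}

\begin{lemma}\label{lem:model}
Let $A_1,\dots,A_d$ be $B$-selfadjoint with a common invariant nonpositive subspace $\LL$ of dimension $\kappa$. Then there are an integer $0\le\ell\le\kappa$, a Hilbert space $\KK=\KK_-\oplus\KK_+$ with $\KK_-=\CC^{\kappa-\ell}$, and an invertible $X:\CC^\ell\oplus\KK\oplus\CC^\ell\to\HH$ such that
\begin{equation}\label{equ:model}
X^HBX=G:=\begin{bmatrix}0&0&I\\0&J&0\\I&0&0\end{bmatrix},\qquad
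X^{-1}A_jX=\begin{bmatrix}a_j^H&b_j^HJ&c_j\\0&M_j&b_j\\0&0&a_j\end{bmatrix}.
\end{equation}
Here $J=(-I)\oplus I$, and $M_j=M_j^-\oplus M_j^+$ and $c_j$ are Hermitian.
\end{lemma}

\begin{proof}
Write $\LL=\LL_0\dotplus\LL_-$ with $\LL_0=\LL\cap\LL^{[\perp]}$. The form is negative definite on $\LL_-$. Choose a neutral subspace $\LL_1\subset\LL_-^{[\perp]}$ in duality with $\LL_0$. Then $\mathcal F=\LL_0+\LL_-+\LL_1$ is finite-dimensional and nondegenerate with $\kappa$ negative squares. Applying Lemma \ref{lem:reflection} successively to a $[\cdot,\cdot]$-orthogonal basis of $\mathcal F$, we identify $\mathcal F^{[\perp]}$ with a space $\KK_+$ on which $B=I$. Together with dual bases of $\LL_0,\LL_1$ and a normalized orthogonal basis of $\LL_-$, this defines $X$ with $X^HBX=G$.

The subspaces $\LL$, $\LL^{[\perp]}=\LL_0+\mathcal F^{[\perp]}$ and $\LL_0$ are invariant. This gives the triangular shape and the splitting of $M_j$. The remaining relations say that $GX^{-1}A_jX$ is Hermitian.
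\end{proof}

We call $(a,M,b,c)$ the \emph{data} of the tuple. Conversely, any data of this kind define $B$-selfadjoint operators by \eqref{equ:model}. For $1\le j<k\le d$ put
$$Q(b)_{jk}=b_j^HJb_k-b_k^HJb_j,\qquad(\partial c)_{jk}=(a_j^Hc_k-c_ka_j)-(a_k^Hc_j-c_ja_k).$$
Block multiplication shows that $A_1,\dots,A_d$ commute if and only if, for all $j,k$,
\begin{gather}
a_ja_k=a_ka_j,\qquad M_jM_k=M_kM_j,\label{equ:c0}\\
M_jb_k-b_ka_j=M_kb_j-b_ja_k,\label{equ:c1}\\
Q(b)+\partial c=0.\label{equ:c2}
\end{gather}
We regard $\partial$ as a real-linear map on $d$-tuples of Hermitian $\ell\times\ell$ matrices. Let $\WW$ be its range and fix a linear right inverse $\partial^{-1}$ on $\WW$. The space $\WW$ is finite-dimensional and depends only on $a$. If \eqref{equ:c2} holds and $b$ is replaced by any $b'$ with $Q(b')\in\WW$, then \eqref{equ:c2} is restored by
\begin{equation}\label{equ:repair}
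c':=c+\partial^{-1}\big(Q(b)-Q(b')\big).
\end{equation}
Note also that $Q(b)=Q(Pb)+Q((I-P)b)$ for each orthogonal projection $P$ commuting with $J$.

The next lemma removes the part of $b$ that lies away from the spectrum of $a$.

\begin{lemma}\label{lem:decouple}
Let $(a,M,b,c)$ satisfy \eqref{equ:c0}--\eqref{equ:c2}. Let $P$ be an orthogonal projection onto a subspace of $\KK_+$ that commutes with all $M_j$. Assume that $\sum_j(M_j-p_j)^H(M_j-p_j)$ is invertible on $\ran P$ for each joint eigenvalue $p$ of $a$. Then a $G$-unitary similarity transforms the tuple into one with data $(a,M,(I-P)b,\widetilde c)$. Moreover, $Q(Pb)\in\WW$.
\end{lemma}

\begin{proof}
We first construct $u:\CC^\ell\to\ran P$ with $M_ju-ua_j=Pb_j$ for all $j$. It suffices to do so on the joint root subspace of $a$ for one joint eigenvalue $p$. On linear maps from this subspace to $\ran P$ consider the commuting transformations
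$$\Phi_ju=M_ju-ua_j,\qquad\Psi_ju=(M_j-\overline{p_j})u .$$
The transformation $\Sigma=\sum_j\Psi_j\Phi_j$ is the sum of left multiplication by $\sum_j(M_j-p_j)^H(M_j-p_j)$ and a nilpotent transformation commuting with it. Hence $\Sigma$ is invertible. By \eqref{equ:c1} we have $\Phi_kPb_j=\Phi_jPb_k$, so $u=\Sigma^{-1}\sum_j\Psi_jPb_j$ satisfies $\Phi_ku=Pb_k$.

Since $Ju=u$, the operator
$$U=\begin{bmatrix}I&u^H&-\frac12u^Hu\\0&I&-u\\0&0&I\end{bmatrix}$$
is $G$-unitary. The similarity $A\mapsto U^{-1}AU$ preserves the form \eqref{equ:model} and the diagonal blocks. It replaces $b_j$ by $b_j-M_ju+ua_j=(I-P)b_j$. Equation \eqref{equ:c2} for the old and the new tuple gives $Q(b)\in\WW$ and $Q((I-P)b)\in\WW$. Therefore $Q(Pb)\in\WW$.
\end{proof}

The assumption on $p$ is automatic when $p$ is not real. We say that a $B$-selfadjoint tuple is \emph{split} if there are a Hilbert space $\KK_1$, a finite $s$ and an invertible $Y:\CC^s\oplus\KK_1\to\HH$ with
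\begin{equation}\label{equ:split}
Y^HBY=G_0\oplus I,\qquad Y^{-1}A_jY=F_j\oplus H_j .
\end{equation}
The $F_j$ are then $G_0$-selfadjoint matrices and the $H_j$ are Hermitian operators. The following criterion can be read off from \eqref{equ:model}.
\begin{enumerate}
\item[(S)] Let $\KK_0\subset\KK$ be finite-dimensional and invariant under all $M_j$, and let it contain $\KK_-$ and the ranges of all $b_j$. Then the tuple is split, with $\KK_1=\KK\ominus\KK_0$ and $H_j=M_j|_{\KK_1}$.
\end{enumerate}

\begin{example}\label{ex:singular}
Let $\kappa=\ell=1$, let $\KK$ be the $L^2$-space of the unit disc in $\RR^2$, and let $M_j$ be multiplication by $x_j$, $j=1,2$. With $a_j=c_j=0$ and $b_j=x_j/|x|$, the equations \eqref{equ:c0}--\eqref{equ:c2} hold. Since $M_1$ has no eigenvectors, a root vector $(\xi,h,\zeta)$ of $A_1$ must satisfy $x_1h+\zeta b_1=0$. As $1/|x|\notin L^2$, this forces $\zeta=0$ and $h=0$. Thus every finite-dimensional invariant subspace of the pair is neutral, and the pair is not split.
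\end{example}

\subsection{Asymptotic spaces and almost invariant subspaces}
\label{ss:asymptotic}

Passing to sequences modulo null sequences is a standard device for almost commuting matrices \cite{Lin,FR}. To keep track of polynomial rates we use Robinson's asymptotic numbers \cite{LR} instead.

Fix numbers $\eps_m\in(0,1/2]$, $m\in\mathbb N$, and a free ultrafilter on $\mathbb N$. The words ``almost all $m$'' refer to this ultrafilter. A sequence $(x_m)$ of numbers, vectors or operators is called
\begin{itemize}
\item \emph{moderate} if, for some $k\in\mathbb N$, we have $\|x_m\|\le\eps_m^{-k}$ for almost all $m$;
\item \emph{negligible} if, for each $k\in\mathbb N$, we have $\|x_m\|\le\eps_m^{k}$ for almost all $m$.
\end{itemize}
Let $\bR$ and $\bC=\bR[i]$ be the rings of moderate real and complex sequences modulo negligible ones. A sequence of numbers that is not negligible has a moderate inverse, so both rings are fields, and $\bR$ is ordered. Monic polynomials with moderate coefficients have moderate roots. Hence $\bC$ is algebraically closed and $\bR$ is real closed. The class $\eps$ of $(\eps_m)$ is positive, and \emph{every positive element of $\bR$ exceeds some power $\eps^k$}. A strict inequality in $\bR$ holds for almost all terms of any representatives.

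Let $(\HH_m,B_m)$ be spaces of negative index $\kappa$. The moderate sequences of vectors modulo negligible ones form a $\bC$-vector space $\bH$, which we call an \emph{asymptotic space of index $\kappa$}. It inherits both scalar products and an $\bR$-valued norm. An \emph{operator} between asymptotic spaces always means the class of a moderate sequence of operators. We note the following facts.
\begin{itemize}
\item An operator is determined by its action on vectors, as one sees by testing on almost norming unit vectors.
\item Representatives of an invertible operator are invertible for almost all $m$, with moderate inverses.
\item The constant sequence $\CC^s$ gives $\bC^s$, and every linear map $\bC^s\to\bH$ is an operator.
\item A nonpositive subspace of $\bH$ projects injectively into $\ker(B+I)\cong\bC^\kappa$. Its dimension is therefore at most $\kappa$.
\end{itemize}

\begin{lemma}\label{lem:transfer}
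\begin{enumerate}[(a)]
\item Lemmas \ref{lem:finite}--\ref{lem:decouple} and criterion \textnormal{(S)} hold over $\bC$ and for asymptotic spaces, with $\KK_+$ an asymptotic space of index $0$.
\item Let $\Theta:\bR^s\to\bR^t$ be a polynomial map and let $R,\eta\in\bR$ be positive. Then there is a positive $\delta\in\bR$ such that each $x$ with $\|x\|\le R$ and $\|\Theta(x)\|\le\delta$ lies within $\eta$ of a zero of $\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Over $\RR$, statement (b) follows from compactness. For fixed sizes and degrees, (b) and Lemma \ref{lem:finite} are first-order statements about ordered fields. They hold over $\bR$ by the Tarski--Seidenberg principle \cite[Sec.\,5.2]{BCR}.

For Lemma \ref{lem:reflection}, rescale a representative of $v$ so that $[v_m,v_m]=s$, and apply the lemma to each term. The norm bound shows that the reflections form a moderate sequence. In particular, $v^{[\perp]}$ is isomorphic to an asymptotic space, of index $\kappa$ if $s=1$ and of index $\kappa-1$ if $s=-1$. The remaining proofs use only Lemma \ref{lem:reflection}, finite-dimensional linear algebra and algebraic identities between operators.
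\end{proof}

Theorem \ref{thm:Naimark} cannot be applied term by term, because representatives of commuting operators need not commute. The following proposition replaces it. The first step of the proof is the classical reduction to a nondegenerate eigenspace. This eigenspace need not be an asymptotic space, and we get around this by a resolvent estimate.

\begin{proposition}\label{prop:Naimark}
Let $S,T$ be commuting $B$-selfadjoint operators on an asymptotic space $\bH$ of index $\kappa$. Then they have a common invariant nonpositive subspace of dimension $\kappa$.
\end{proposition}

\begin{proof}
There is nothing to prove for $\kappa=0$. Let $\kappa\ge1$ and choose $B_m$-selfadjoint representatives $S_m,T_m$. In Steps 1--3 we find a common nonpositive eigenvector.

\emph{Step 1.} A nonzero neutral subspace invariant under $S$ and $T$ is finite-dimensional, so it contains a common eigenvector. We may therefore assume that no such subspace exists. Then $T$ has no eigenvalue in $\bC\setminus\bR$, since its eigenspace would be neutral and invariant. Also, every eigenspace $\mathcal E$ of $S$ is nondegenerate, since $\mathcal E\cap\mathcal E^{[\perp]}$ is neutral and invariant.

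By Theorem \ref{thm:Naimark} with $d=1$, each $S_m$ has a nonpositive unit eigenvector. Hence some eigenspace $\ker(S-\lambda)$ contains a nonzero nonpositive vector. The form is nondegenerate on this eigenspace, so by the Cauchy--Schwarz inequality it is not positive semidefinite there. We obtain $f$ with $Sf=\lambda f$ and $[f,f]=-1$, and we choose representatives with $[f_m,f_m]=-1$.

\emph{Step 2.} Fix $k$ so large that $\rho_m:=\eps_m^k$ satisfies $\rho_m\|f_m\|^2\le1$ for almost all $m$. The sequence
$$\inf\{\|(T_m-z)v\| : \|v\|=1,\ |\im z|\ge\rho_m\}$$
is not negligible, since otherwise almost minimizers would define a nonreal eigenvalue of $T$. This lower bound applies both to $T_m-z$ and to $(T_m-z)^\star=T_m-\overline z$. Thus, for almost all $m$, the spectrum of $T_m$ lies in the strip $|\im z|<\rho_m$, and
$$R_m:=\sup\{\|(T_m-z)^{-1}\| : |\im z|\ge\rho_m\}$$
is moderate.

\emph{Step 3.} We fix such an $m$ and omit it from the notation. In the strip $|\im t|<\rho$ we have $\int_\RR((t-x)^2+\rho^2)^{-1}dx=\pi/\rho$, with locally uniform convergence. For the vectors $v_x=(T-x-i\rho)^{-1}f$, the holomorphic functional calculus gives
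$$\int_\RR[v_x,v_x]\,dx=\int_\RR\big[f,((T-x)^2+\rho^2)^{-1}f\big]\,dx=-\frac{\pi}{\rho}.$$
Put $\tau=\|T\|+1$. For $|x|\ge\tau$ we have $\|v_x\|\le\|f\|/(|x|-\|T\|)$, so this region contributes at most $2\|f\|^2\le2/\rho$ in absolute value. Hence some $x\in[-\tau,\tau]$ satisfies $[v_x,v_x]\le-1/(2\tau\rho)$. In particular $\|v_x\|\ge(2\tau\rho)^{-1/2}$. Let $z=x+i\rho$ and let $v=v_x/\|v_x\|$, a negative unit vector. From $(T-z)v_x=f$ and
$$(T-z)(S-\lambda)v_x=(S-\lambda)f+(TS-ST)v_x$$
we get
\begin{align*}
\|(T-z)v\|&\le(2\tau\rho)^{1/2}\|f\|,\\
\|(S-\lambda)v\|&\le R\big((2\tau\rho)^{1/2}\|(S-\lambda)f\|+\|TS-ST\|\big).
\end{align*}
Now let $m$ vary again. The second bound is negligible. The first is $\eps_m^{k/2}$ times a moderate sequence that does not depend on $k$. Since $k$ can be arbitrarily large, the sequence
$$\inf\{\|(S_m-\alpha)v\|+\|(T_m-\beta)v\| : \alpha,\beta\in\CC,\ \|v\|=1,\ [v,v]\le0\}$$
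is negligible. Minimizers up to an error $\eps_m^m$ define a common nonpositive eigenvector $v\in\bH$.

\emph{Step 4.} If $v$ is negative, put $\bH'=v^{[\perp]}$. If $v$ is neutral, choose $w$ with $[v,w]=1$ and put $\bH'=\{v,w\}^{[\perp]}\cong v^{[\perp]}/\bC v$. By Lemma \ref{lem:reflection}, $\bH'$ is isomorphic to an asymptotic space of index $\kappa-1$, and $S,T$ induce commuting selfadjoint operators on it. By induction these have an invariant nonpositive subspace $\LL'$ of dimension $\kappa-1$. Then $\bC v+\LL'$ is the required subspace.
\end{proof}

\section{Density of diagonalizable operators}
\label{s:density}

In both positive results we perturb the data of the model \eqref{equ:model}, keeping $a$ fixed, until the tuple is split. The finite-dimensional summand is then handled by Lemma \ref{lem:finite}.

\subsection{The set of $B$-normal operators}
\label{ss:normal}

We begin with a statement that holds for any number of commuting operators.

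\begin{theorem}\label{thm:split}
Let $\kappa<\infty$, let $A_1,\dots,A_d$ be commuting $B$-selfadjoint operators and let $\eps>0$. Then there is a split tuple of commuting $B$-selfadjoint operators $A_1',\dots,A_d'$ such that each $A_j-A_j'$ has rank at most $2\kappa$ and norm less than $\eps$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:Naimark} and Lemma \ref{lem:model}, the tuple has data $(a,M,b,c)$. Let $Z\subset\RR^d$ be the finite set of real joint eigenvalues of $a$. Let $E$ be the joint spectral measure of $M_1^+,\dots,M_d^+$, extended by zero on $\KK_-$. For $r>0$ put
$$P_r=E\big(\{x : 0<\dist(x,Z)<r\}\big),$$
where $\dist(x,\emptyset)=\infty$. As $r\to0$, these projections tend to zero strongly. The $b_j$ have finite rank, so $\|P_rb_j\|\to0$.

For $0<t<r$, Lemma \ref{lem:decouple} applies to $P_r-P_t$ and gives $Q((P_r-P_t)b)\in\WW$. The space $\WW$ is finite-dimensional and hence closed. Letting $t\to0$ we obtain
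$$Q(P_rb)\in\WW,$$
although the similarities in Lemma \ref{lem:decouple} may be unbounded as $t\to0$.

Put $b'=(I-P_r)b$. Then $Q(b')\in\WW$, and we define $c'$ by \eqref{equ:repair}. Since $P_r$ commutes with the $M_j$, the data $(a,M,b',c')$ satisfy \eqref{equ:c0}--\eqref{equ:c2}. They define a commuting tuple $A'$ that tends to $A$ as $r\to0$. In the model, $A_j-A_j'$ vanishes outside the first block row and the last block column, so its rank is at most $2\ell\le2\kappa$.

It remains to see that $A'$ is split. Apply Lemma \ref{lem:decouple} to $A'$ with $P=E(\{x:\dist(x,Z)\ge r\})$. The operators $(I-P)b_j'$ have their ranges in
$$\KK_0=\KK_-\oplus\bigoplus_{p\in Z}\ \sum_j\ran\big(E(\{p\})b_j\big).$$
This space is finite-dimensional and invariant under the $M_j$, so (S) applies.
\end{proof}

We can now prove part (a) of the main result.

\begin{theorem}\label{thm:Berg}
Let $\kappa<\infty$. For every $B$-normal $N$ and every $\eps>0$ there is some $D\in\mathcal D(B)$ with $\|N-D\|_{HS}<\eps$. In particular, the norm closure of $\mathcal D(B)$ is the set of all $B$-normal operators.
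\end{theorem}

\begin{proof}
Write $N=A_1+iA_2$. The perturbations in Theorem \ref{thm:split} have bounded rank, so they are small in the Hilbert--Schmidt norm too. Hence there is an operator $N'=Y(F\oplus H)Y^{-1}$ with $\|N-N'\|_{HS}<\eps/2$, where $Y^HBY=G_0\oplus I$, the matrix $F$ is $G_0$-normal and $H$ is normal. Apply Lemma \ref{lem:finite} to $F$ and Theorem \ref{thm:Hilbert}(a) to $H$, each with Hilbert--Schmidt error less than $\eps/(4\cond(Y))$. This yields $D$. The last assertion follows because the set of $B$-normal operators is closed.
\end{proof}

The other three structure classes considered in \cite{CS} need no separate argument.

\begin{corollary}
If $N$ in Theorem \ref{thm:Berg} is $B$-selfadjoint, $B$-skewadjoint or $B$-unitary, then $D$ can be chosen from the same class.
\end{corollary}

\begin{proof}
Replace $D$ by $\frac12(D+D^\star)$, $\frac12(D-D^\star)$ or $D(D^\star D)^{-1/2}$, respectively, where the root is defined by the binomial series. These operators are diagonalized by the same $X$. They tend to $N$ in the Hilbert--Schmidt norm when $D$ does.
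\end{proof}

\subsection{Almost $B$-normal matrices and operators}
\label{ss:almost}

The proof of Theorem \ref{thm:split} gives no rate, because $\|P_rb_j\|$ may decay arbitrarily slowly. For part (b) we therefore keep the part of $b$ near $Z$ and move the spectrum of $M$ onto $Z$. The resulting error is corrected by solving a polynomial system of bounded size.

\begin{theorem}\label{thm:Lin}
For every $\kappa<\infty$ there is an integer $m=m(\kappa)\ge1$ with the following property. Let $B=B^H=B^{-1}$ have negative index $\kappa$, let $0<\eps\le1/2$, and let $N$ satisfy
$$\|N\|\le1,\qquad\|NN^\star-N^\star N\|+\iota(N)\le\eps^m .$$
Then there is a $B$-normal operator $D=X\Lambda X^{-1}$ as in \eqref{equ:diag}, with finite spectrum, such that
$$\|N-D\|\le\eps\qquad\text{and}\qquad\cond(X)\le\eps^{-m}.$$
\end{theorem}

\begin{proof}
Suppose that for every $m$ there is a counterexample $(\HH_m,B_m,N_m,\eps_m)$. Form $\bR$ and $\bH$ from these sequences and let $N=A_1+iA_2$ be the class of $(N_m)$. The sequence $\Delta(N_m)\le\eps_m^m$ is negligible, so the $B$-selfadjoint operators $A_1,A_2$ commute. By Proposition \ref{prop:Naimark} and Lemma \ref{lem:transfer}(a) they have a model \eqref{equ:model} with data $(a,M,b,c)$. Here $\KK_+$ is the asymptotic space of a sequence of Hilbert spaces $\KK_{+,m}$. Let $P_-$ be the orthogonal projection of $\KK$ onto $\KK_-$.

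\emph{Step 1: commuting representatives on the positive part.} The operator $M_1^++iM_2^+$ is represented by the compressions $C_m$ of $X_m^{-1}N_mX_m$ to $\KK_{+,m}$. By \eqref{equ:c0}, the sequence $C_mC_m^H-C_m^HC_m$ is negligible. The compression of an invertible operator to a subspace of finite codimension is Fredholm of index zero, and hence a limit of invertible operators. It follows that
$$\iota(C_m)\le\cond(X_m)\,\iota(N_m),$$
which is negligible. By Theorem \ref{thm:Hilbert}(b), a negligible change makes each $C_m$ normal with finite spectrum. Thus we may represent $M_1^+,M_2^+$ by commuting Hermitian operators with finite spectra.

\emph{Step 2: localization.} Let $Z\subset\bR^2$ be the set of joint eigenvalues of $a$ with coordinates in $\bR$, and fix real representatives of its points. Let $r=\eps^k$, where $k$ will be chosen later and is so large that distinct points of $Z$ are more than $2r$ apart. For $p\in Z$, let $P_p$ be the class of the joint spectral projections of $(M^+_{1,m},M^+_{2,m})$ for the disc of radius $\eps_m^k$ about $p_m$. Put $P=I-P_--\sum_pP_p$. These projections are mutually orthogonal and commute with $M_1,M_2$, and
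\begin{equation}\label{equ:near}
\|(M_j-p_j)P_p\|\le r .
\end{equation}
On $\ran P$, the operator $\sum_j(M_j-p_j)^H(M_j-p_j)$ is bounded below by $r^2$ if $p\in Z$. For any other joint eigenvalue $p$ of $a$ it is bounded below by $\sum_j(\im p_j)^2>0$. In both cases it is invertible. Lemma \ref{lem:decouple} gives $Q(Pb)\in\WW$, and therefore
\begin{equation}\label{equ:inner}
Q(P_-b)+\sum_{p\in Z}Q(P_pb)\in\WW .
\end{equation}

For each $m$, choose an isometry $V_{p,m}$ from $\CC^{s_p}$ onto the sum of the ranges of $P_{p,m}b_{1,m}$ and $P_{p,m}b_{2,m}$. The dimension $s_p\le2\ell$ is the same for almost all $m$. Then $P_pb_j=V_p\beta_{p,j}$, where $\beta_{p,j}$ is an $s_p\times\ell$ matrix over $\bC$ with $\|\beta_{p,j}\|\le\|b_j\|$.

\emph{Step 3: a finite system.} Consider the following conditions on matrices $\beta=(\beta_{p,j})$ of these sizes:
\begin{gather}
\beta_{p,2}(p_1-a_1)=\beta_{p,1}(p_2-a_2)\qquad(p\in Z),\label{equ:sys1}\\
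Q(P_-b)+\sum_{p\in Z}\big(\beta_{p,1}^H\beta_{p,2}-\beta_{p,2}^H\beta_{p,1}\big)\in\WW.\label{equ:sys2}
\end{gather}
Since $\WW$ is an $\bR$-subspace, these are polynomial equations over $\bR$ in the real and imaginary parts of the entries. The system depends on $k$ only through the sizes $(s_p)$, for which there are finitely many possibilities.

The matrices from Step 2 are bounded independently of $k$. They satisfy \eqref{equ:sys2} by \eqref{equ:inner}. By \eqref{equ:c1} and \eqref{equ:near}, they satisfy \eqref{equ:sys1} up to an error of norm at most $r(\|b_1\|+\|b_2\|)$. Let $\eta\in\bR$ with $0<\eta\le1$. Lemma \ref{lem:transfer}(b), applied to each of the finitely many systems, shows that for all sufficiently large $k$ there is an exact solution $\beta'$ with $\|\beta'_{p,j}-\beta_{p,j}\|\le\eta$ for all $p,j$.

\emph{Step 4: a split pair.} Define
$$M_j'=M_j+\sum_{p\in Z}(p_j-M_j)P_p,\qquad b_j'=P_-b_j+Pb_j+\sum_{p\in Z}V_p\beta'_{p,j}.$$
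The $M_j'$ are Hermitian and commute. Equation \eqref{equ:c1} for $(a,M',b')$ is unchanged on the ranges of $P_-$ and $P$, and on the range of $P_p$ it follows from \eqref{equ:sys1}. By \eqref{equ:sys2} and $Q(Pb)\in\WW$ we have $Q(b')\in\WW$, so we may define $c'$ by \eqref{equ:repair}. The data $(a,M',b',c')$ define a commuting pair $A_1',A_2'$ on $\bH$. For $N'=A_1'+iA_2'$ we have
$$\|N-N'\|\le C(r+\eta).$$
The constant $C\in\bR$ is determined by $\kappa$, $X$, $b$ and $\partial^{-1}$, so it does not depend on $\eta$ or $k$. We choose first $\eta$ and then $k$ such that $\|N-N'\|<\eps/2$.

Now apply Lemma \ref{lem:decouple} to the new pair and the projection $P$. The operators $(I-P)b_j'$ have their ranges in $\KK_0=\KK_-\oplus\bigoplus_p\ran V_p$. This space is invariant under $M_j'$, which is scalar on each $\ran P_p$. By (S),
$$N'=Y(F\oplus H)Y^{-1},\qquad Y^HBY=G_0\oplus I,$$
where $F$ is a $G_0$-normal matrix over $\bC$ and $H$ is the restriction of $M_1'+iM_2'$ to $\KK\ominus\KK_0$. By Steps 1 and 2, $H$ is represented by normal operators $H_m$ with finite spectra on the spaces $\KK_{+,m}\ominus\bigoplus_p\ran V_{p,m}$. We choose orthonormal bases in which the $H_m$ are diagonal.

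\emph{Step 5: return to the sequence.} Apply Lemma \ref{lem:finite} over $\bC$ to $F$, with error less than $\eps/(2\cond(Y))$. We obtain an invertible operator $\widetilde X$ such that
$$\|N-\widetilde X\Lambda\widetilde X^{-1}\|<\eps,\qquad\widetilde X^HB\widetilde X=\Gamma,$$
where $\Lambda$ is represented by diagonal operators $\Lambda_m$ with finite spectra and $\Gamma$ by standard operators $\Gamma_m$. For representatives of $\widetilde X$ write $\widetilde X_m^HB_m\widetilde X_m=\Gamma_mW_m$. Then $W_m$ is $\Gamma_m$-selfadjoint and $W_m-I$ is negligible. For almost all $m$, the binomial series defines a $\Gamma_m$-selfadjoint operator $W_m^{-1/2}$. Replacing $\widetilde X_m$ by $\widetilde X_mW_m^{-1/2}$ does not change $\widetilde X$, and it gives $\widetilde X_m^HB_m\widetilde X_m=\Gamma_m$ exactly.

Thus, for almost all $m$, the operator $D_m=\widetilde X_m\Lambda_m\widetilde X_m^{-1}$ has the form \eqref{equ:diag} and satisfies $\|N_m-D_m\|<\eps_m$. Moreover, $\cond(\widetilde X_m)\le\eps_m^{-k'}$ for some fixed $k'$ and almost all $m$. The ultrafilter is free, so one of these $m$ exceeds $k'$. This contradicts the choice of $N_m$.
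\end{proof}

Theorem \ref{thm:Lin} determines the distance to $\mathcal D(B)$ up to a power.

\begin{corollary}\label{cor:distance}
Let $\kappa<\infty$, $m=m(\kappa)$ and $\|N\|\le1$. Then
$$\tfrac17\,\Delta(N)\le\dist\big(N,\mathcal D(B)\big)\le2\,\Delta(N)^{1/m}.$$
For matrices of any size this holds with $\Delta(N)=\|NN^\star-N^\star N\|$.
\end{corollary}

\begin{proof}
The distance is at most one, since $0\in\mathcal D(B)$. This gives the upper bound if $\Delta(N)^{1/m}>1/2$, and Theorem \ref{thm:Lin} gives it otherwise. Now let $D\in\mathcal D(B)$ with $t=\|N-D\|\le1$. Then $\iota(N)\le\iota(D)+t=t$ and $\|NN^\star-N^\star N\|\le2t(\|N\|+\|D\|)\le6t$.
\end{proof}

By Theorem \ref{thm:Berg}, every $B$-normal $N$ has $\Delta(N)=0$. If $\|N\|\le1$, Theorem \ref{thm:Lin} therefore applies for all $\eps\le1/2$. For $\kappa\ge1$, some power of $1/\eps$ in the bound on $\cond(X)$ is unavoidable. Indeed, the nilpotent $2\times2$ Jordan block is $B$-selfadjoint for $B=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. A matrix within $\eps$ of it has norm at least $1/2$ and eigenvalues of size $O(\eps^{1/2})$, so $\cond(X)$ is at least of order $\eps^{-1/2}$ (cf.\ \cite[Prop.\,4.1]{BKMS}).

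\subsection{Large and infinite negative index}
\label{ss:fail}

We now allow $\kappa=\infty$ and prove part (c). We use Choi's theorem \cite{Choi}: for each $k\ge2$ there are $k\times k$ matrices $Y_1,Y_2$ of norm at most one with $\|Y_1Y_2-Y_2Y_1\|\le2/k$, such that $\|Y_1-Y_1'\|+\|Y_2-Y_2'\|\ge1-1/k$ for all commuting $Y_1',Y_2'$.

\begin{theorem}\label{thm:fail}
\begin{enumerate}[(a)]
\item There is an absolute constant $\gamma>0$ with the following property. If both eigenspaces of $B$ have dimension at least $k\ge2$, then some $N$ with $\|N\|\le1$ and $\Delta(N)\le1/k$ has distance at least $\gamma$ from every $B$-normal operator. In particular, $m(\kappa)\to\infty$ as $\kappa\to\infty$.
\item If both eigenspaces of $B$ are infinite-dimensional, then some $B$-normal $N$ with $\iota(N)=0$ is not in the norm closure of $\mathcal D(B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) After a unitary change of basis, $B=\left[\begin{smallmatrix}0&I_k\\I_k&0\end{smallmatrix}\right]\oplus B_0$. With Choi's matrices put
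$$N=(Y_1+3I)\oplus(Y_2^H-3I)\oplus0,\quad\text{so that}\quad N^\star=(Y_2-3I)\oplus(Y_1^H+3I)\oplus0 .$$
Then $\|N\|\le4$ and $\|NN^\star-N^\star N\|\le2/k$. Also $\iota(N)=0$, because $N$ has finite rank. On the circle $|z-3|=2$ the resolvent of $N$ has norm at most one, and the corresponding Riesz projection is $P=I_k\oplus0\oplus0$.

Let $N'$ be $B$-normal with $t=\|N-N'\|\le1/8$. Its Riesz projection $P'$ for the same circle satisfies $\|P'-P\|\le4t$ and commutes with both $N'$ and $N'^\star$. The operator $W=P'P+(I-P')(I-P)$ satisfies $WP=P'W$ and $\|W-I\|\le4t$. Hence $W^{-1}N'W$ and $W^{-1}N'^\star W$ commute with $P$ and with each other. Their leading $k\times k$ blocks are commuting matrices within $O(t)$ of $Y_1+3I$ and $Y_2-3I$, with an absolute implied constant. By Choi's theorem, $t$ is bounded below by a positive absolute constant. Thus $N/4$ has the required properties.

(b) We may assume that $B=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$ on $\mathcal G\oplus\mathcal G$, where $\mathcal G=\ell^2\oplus\ell^2$. Let $V$ be the unilateral shift, and put $Y_1=V\oplus V^H$, $Y_2=2iI\oplus(-2iI)$ and $N=Y_1\oplus Y_2^H$. Then $N^\star=Y_2\oplus Y_1^H$ commutes with $N$. Since $Y_1$ is a rank one perturbation of the bilateral shift, $\iota(N)=0$. However,
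$$N+N^\star-2iI=V\oplus(V^H-4iI)\oplus(V^H-4iI)\oplus V$$
is Fredholm of index $-2$, and this property is stable under small perturbations. For $D\in\mathcal D(B)$, the operator $D+D^\star-2iI$ is similar to a diagonal operator and cannot have this index.
\end{proof}

\section{Conclusions}
\label{s:conclusions}

For scalar products of finite negative index on separable complex Hilbert spaces, we showed that every bounded $B$-normal operator is a Hilbert--Schmidt limit of diagonalizable $B$-normal operators. We also showed that almost $B$-normal matrices of norm at most one are close to diagonalizable $B$-normal ones, with polynomial bounds on the distance and on the eigenvector condition number. These bounds depend on the negative index, as they must, but not on the dimension. Our proof gives no value for the exponent $m(\kappa)$. We know neither its growth rate nor the best H\"older exponent in Corollary \ref{cor:distance} for any $\kappa\ge1$.

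\end{document}
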